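# A three-fifths law for the impact of meta-orders in the Minority Game with noise traders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barato, Mastromatteo, Bardoscia and Marsili found that the impact of a meta-order in the grand-canonical Minority Game is linear in its size, and attributed this to the linear price rule. We show that the same price rule and the same learning rule can produce a concave power law. We replace the producers by noise traders, keep the number of speculators below its critical value, and let the age of the market tend to infinity. For orders executed at a sufficiently low rate, in a time short compared with that age, the rescaled impact converges to a concave function of the total size $Q$ alone. For Gaussian strategies, a large number $P$ of information patterns and $2(1-\delta)P$ speculators, with $\sqrt{\log P/P}\ll\delta\le1/2$, we determine this function up to absolute constants. It grows like $Q^{3/5}$ over a range of sizes spanning a factor $\delta^{-5/6}$. The proofs treat the discrete-time game and use neither replicas nor linear response.

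*Keywords:* Minority Game; Market Impact; Meta-order; Latent Liquidity; Random Cones.

## 1. Introduction

Large trades are usually split into many small ones, which together form a meta-order. The resulting price change is concave in the total size $Q$. Empirical studies report a power law $Q^\gamma$, with $\gamma$ roughly between $0.5$ and $0.8$ (Moro *et al.* 2009, Tóth *et al.* 2011).

Barato *et al.* (2013) asked what the Minority Game (MG) predicts for this quantity. They obtained a permanent impact $Q/[P(1+\chi)]$, where $P$ is the number of information patterns and $\chi$ is a susceptibility that diverges when the market becomes unpredictable. They regarded the linearity in $Q$ as a shortcoming and traced it to the linear relation between returns and excess demand. They also asked whether a different background order flow, for instance a heavy-tailed one, could produce an anomalous response.

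Concave impact has been obtained in other frameworks. Latent order book models derive a square root from the diffusion of reservation prices (Tóth *et al.* 2011, Donier *et al.* 2015). Itkin (2026) derives one from traders who enter when the price displacement exceeds a threshold, with the distribution of thresholds as an input. Within the MG, Papadopoulos and Coolen (2008) solved the response of a spherical version to external bids. A linear response calculation can give concavity in the duration $T$ of an order. Its result is always proportional to the trading rate $h$, however, so it cannot give a nonlinear function of $Q=hT$.

Here we construct an MG in which the impact is such a function. We keep the learning rule, the zero initial scores and the price rule of Barato *et al.*, and let the producers trade at random. We work in an old market with a subcritical number of speculators, and consider slow orders whose duration is short compared with its age. We find that:

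*i)* the impact is concave and depends only on the executed volume;

*ii)* the market is unpredictable, yet the impact does not decay on time scales short compared with its age;

*iii)* for Gaussian strategies in a large market close to the transition, the impact obeys upper and lower bounds of order $Q^{3/5}$ over a wide range of sizes.

No power law is put into the model.

Section 2 defines the game, Section 3 states the results and Section 4 discusses their scope. The proofs are in the appendices.

## 2. Grand-canonical Minority Game with noise traders

### 2.1. Model definition

In each period a pattern $\mu(t)$ is drawn independently and uniformly from $\{1,\dots,P\}$. There are $N=n_sP$ speculators. Speculator $i$ has a fixed strategy $a_i\in\mathbb R^P$ and a score $U_i$, with $U_i(0)=0$. She trades, $\phi_i(t)=1$, if $U_i(t)\ge0$, and otherwise $\phi_i(t)=0$. The dynamics is

$$A(t)=h(t)+\xi(t)+\sum_{i=1}^N a_i^{\mu(t)}\phi_i(t),$$

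$$U_i(t+1)=U_i(t)-a_i^{\mu(t)}A(t),\qquad \log p(t+1)=\log p(t)+\frac{A(t)}P .$$

Here $h(t)$ is the meta-order. The background orders $\xi(t)$ are i.i.d., bounded and independent of the patterns, with mean zero and variance $\sigma^2>0$. For example, $N_p$ producers who each toss a coin give $\sigma^2=N_p$.

### 2.2. The inactive cone and the phase transition

Let $Y_\mu(t)$ be the sum of $A(s)$ over the periods $s<t$ with $\mu(s)=\mu$. Let $G$ be the $P\times N$ matrix with columns $G_i=a_i/\sqrt P$, and put $e=(1,\dots,1)/\sqrt P$. Then

$$U_i(t)=-\sqrt P\,G_i\cdot Y(t),\qquad \log\frac{p(t)}{p(0)}=\frac{e\cdot Y(t)}{\sqrt P}.$$

We write $|\cdot|$ for the Euclidean norm and $x_-=\max(-x,0)$, and read vector inequalities coordinatewise. Define

$$\mathcal C=\{y:G^{\mathsf T}y\ge0\},\qquad \kappa=\min\{|G\lambda|:\lambda\ge0,\ |\lambda|=1\},$$

and let $\Pi$ be the nearest-point projection onto the cone $\mathcal C$.

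The condition $\kappa>0$ means that all scores can be negative at once. No speculator then trades while $Y$ is in the interior of $\mathcal C$. For Gaussian strategies and $P\to\infty$, the probability that $\kappa>0$ tends to one if $n_s<2$ and to zero if $n_s>2$ (Wendel 1962, Cover 1965). We measure the distance from this transition by

$$\delta=1-n_s/2 .$$

The value $n_s=2$ is where the critical line of Barato *et al.* ends when their density of producers tends to zero. For $n_s<2$, their equations give $1/(1+\chi)\to\delta$ in that limit.

### 2.3. Meta-orders

The market first runs for $t_w$ periods with $h=0$. After that, $h$ is any deterministic schedule with $0\le h\le\kappa/2$. The executed volume and the impact after a lag $t$ are

$$Q=\sum_{s<t_w+t}h(s),\qquad \Delta(t)=\big\langle\log p(t_w+t)\big\rangle_h-\big\langle\log p(t_w+t)\big\rangle_{h=0}.$$

The brackets average over patterns and background orders, at fixed strategies. Volumes will be measured in units of

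$$V=\sigma\sqrt{Pt_w}.$$

## 3. Results

The first result holds for any fixed strategies with $\kappa>0$, including binary ones. Let $X(0)$ have law $N(0,\mathrm{Id}/P)$ conditioned on $\mathcal C$. Let $X(q)$ move with velocity equal to the projection of $e$ onto the tangent cone of $\mathcal C$ at $X(q)$. Thus $X$ is pushed in the direction $e$ and slides along the faces that it meets. Set

$$I(q)=\big\langle e\cdot(X(q)-X(0))\big\rangle .$$

**Theorem 1.** *Fix $P$, $N$ and strategies with $\kappa>0$. Let $t_w\to\infty$ along any schedules and lags such that $0\le h\le\kappa/2$, $t=o(t_w)$ and $Q/V\to q\in[0,\infty)$. Then*

$$\frac PV\,\Delta(t)\longrightarrow I(q).$$

*The function $I$ is nondecreasing and concave, with $I'(0)=1$ and $\lim_{q\to\infty}I(q)/q=|\Pi e|^2$.*

*In the absence of the order, $\langle|Y(s)|^2\rangle=O(s)$, and with probability tending to one no speculator trades between $t_w$ and $t_w+t$.*

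The limit does not depend on the rate, the duration or the shape of the schedule. The schedule may also end long before the observation, so the impact does not revert at any lag $o(t_w)$.

The last assertion shows that the unperturbed market is unpredictable. The time average of $A$ given any pattern vanishes, which is the condition $H=0$ of the MG literature. Over the observation window, the log-price coincides with a random walk with probability tending to one.

Our main result gives the shape of $I$.

**Theorem 2.** *Let the $a_i^\mu$ be independent standard Gaussians. Let $P\to\infty$ with $0<\delta\le1/2$ and $\delta^2P/\log P\to\infty$. There are absolute constants $c,C>0$ such that, with probability tending to one over the strategies, $\kappa\ge\delta/3$, $|\Pi e|^2=(1+o(1))\delta$, and*

$$c\,\Psi(q)\le I(q)\le C\,\Psi(q)\quad\text{for all }q\ge0,$$

*where*

$$\Psi(q)=\min\{q,\ \delta^{2/5}q^{3/5},\ \delta^{1/2}\}+\delta q .$$

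There are four regimes.

| Size $q=Q/V$ | Order of $I(q)$ |
|---|---|
| $q\le\delta$ | $q$ |
| $\delta\le q\le\delta^{1/6}$ | $\delta^{2/5}q^{3/5}$ |
| $\delta^{1/6}\le q\le\delta^{-1/2}$ | $\delta^{1/2}$ |
| $q\ge\delta^{-1/2}$ | $\delta q$ |

The slope $1/(1+\chi)=\delta$ of Barato *et al.* is recovered for the largest orders. For the smallest orders the impact per share is larger by a factor $1/\delta$.

The exponent has a heuristic explanation, which the proofs do not rely on. Near the transition, about $P$ speculators are close to their threshold. Their strategies nearly cancel when added with suitable positive weights, so the weighted sum of their distances from threshold is at most of order $\delta$. The cheapest way to displace $X$ by a distance $\rho$ is to move away from threshold only a fraction $\tau$ of these speculators, those with the smallest weights. The weights have positive density at zero, so $\tau^2\rho\sim\delta$. This frees $\tau P$ directions, giving $I\sim\sqrt\tau\,\rho$ and $I\sim\tau q$. Eliminating $\rho$ yields $\tau\sim(\delta/q)^{2/5}$.

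The idea of releasing the weakest contacts comes from the theory of jamming (Wyart 2012, DeGiuli *et al.* 2014). The cone $\mathcal C$ is the solution set of a perceptron, whose relation to jamming was developed by Franz and Parisi (2016).

Finally, consider the execution cost. For a constant rate and a duration $T=o(t_w)$, let $\bar\Delta=T^{-1}\sum_{t\le T}\Delta(t)$. Theorem 1 and dominated convergence, using (A6) below, give

$$\frac{\bar\Delta}{\Delta(T)}\longrightarrow R(q)=\frac{\int_0^qI}{qI(q)} .$$

The derivative of $\log\int_0^qI$ is $1/(qR(q))$, and concavity gives $1/2\le R\le1$. Theorem 2 therefore implies

$$\int_{q_1}^{q_2}\frac{d\log q}{R(q)}=\frac85\log\frac{q_2}{q_1}+O(1),\qquad \delta\le q_1<q_2\le\delta^{1/6}.$$

So the harmonic mean of the cost ratio over the power-law window, on a logarithmic scale, tends to $5/8$ as $\delta\to0$. Barato *et al.* obtain $1/2$ for long orders and quote empirical values between $0.6$ and $0.7$.

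## 4. Conclusion

A linear price rule does not force linear impact in the MG. With noise traders, the scores record the history of the market, and inactive speculators form a pool of latent liquidity. The distribution of their distances from threshold is generated by the dynamics. For Gaussian strategies near the transition, this gives the exponent $3/5$. The lower bound shows that the exponent is not $1/2$ in this model.

The example has limitations. The power-law window is wide only when $n_s$ is close to $2$, and the unit of volume grows with the age of the market. In our limit the impact dominates the price noise during execution, which is not typical of real orders. We have not determined the impact at lags comparable to or longer than $t_w$, so we make no claim about $t\to\infty$ at fixed age. Whether Theorem 2 also holds for binary strategies remains open.

## Appendix A. The limit of an old market

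We prove Theorem 1. In this appendix, constants may depend on $G$ and on the law of $\xi$, but not on the schedule. The definition of $\kappa$ gives

$$|\ell|_1\le\sqrt N\,|G\ell|/\kappa\qquad(\ell\ge0).\tag{A1}$$

**Reflection.** Call continuous paths $(x,w,\ell)$ on $[0,T]$ an *$\varepsilon$-reflection* if:

- $x=w+G\ell$, with $\ell(0)=0$ and each $\ell_i$ nondecreasing;
- $G_i\cdot x\ge-\varepsilon$ at all times;
- $G_i\cdot x\le\varepsilon$ holds $d\ell_i$-almost everywhere.

For $\varepsilon=0$ this is the Skorokhod problem with normal reflection in $\mathcal C$. For every continuous $w$ with $w(0)\in\mathcal C$ it has a solution, and the path $x=\Gamma w$ is unique (Tanaka 1979).

We need a variant of Tanaka's stability estimate. If $(x,w,\ell)$ is an $\varepsilon$-reflection, $w'(0)\in\mathcal C$ and $\sup|w-w'|\le\varepsilon$, then

$$|x(T)-\Gamma w'(T)|\le C\big(\varepsilon+\sqrt{\varepsilon|\ell(T)|_1}\big).\tag{A2}$$

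To see this, write $\Gamma w'=w'+G\ell'$ and $Z=G(\ell-\ell')=x-\Gamma w'-(w-w')$. Then $G_i\cdot Z\le C\varepsilon$ holds $d\ell_i$-almost everywhere, and $G_i\cdot Z\ge-C\varepsilon$ holds $d\ell'_i$-almost everywhere. Integrating $Z\cdot dZ$ and using (A1),

$$|Z(T)|^2\le C\varepsilon\big(|\ell(T)|_1+|\ell'(T)|_1\big)\le C\varepsilon\big(|\ell(T)|_1+|Z(T)|\big).$$

This gives (A2).

**The sliding motion.** The path $X$ is the reflection of $q\mapsto X(0)+qe$. It is also the gradient flow of the convex function equal to $-e\cdot y$ on $\mathcal C$ and to $+\infty$ outside. Such a flow is Lipschitz and has nonincreasing speed (Brézis 1973, Theorem 3.1).

Put $D(q)=e\cdot(X(q)-X(0))$. Since $\dot X$ is the projection of $e$ onto a cone containing $\mathcal C$, we have $D'=|\dot X|^2\in[|\Pi e|^2,1]$. Hence $D$ is nondecreasing and concave. Using Cauchy–Schwarz for the last inequality,

$$|\Pi e|^2q\le D(q)\le q,\qquad |X(q)-X(0)|^2\le qD(q).\tag{A3}$$

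For $y\in\mathcal C$ we have $\pm e\cdot y\le|\Pi(\pm e)|\,|y|$. Therefore

$$D\le|\Pi e|\sqrt{qD}+\big(|\Pi e|+|\Pi(-e)|\big)|X(0)|,$$

and so

$$D(q)\le|\Pi e|^2q+2\big(|\Pi e|+|\Pi(-e)|\big)|X(0)|.\tag{A4}$$

If $X(0)+z\in\mathcal C$, then $\frac{d}{dq}\frac12|X-X(0)-z|^2\le D(q)-e\cdot z$. Integrating and using that $D$ is nondecreasing,

$$D(q)\ge e\cdot z-\frac{|z|^2}{2q}.\tag{A5}$$

Almost surely $X(0)$ is interior, so $D'(0)=1$. The stated properties of $I=\langle D\rangle$ follow from this, (A3) and (A4).

**The starting point.** Let $B$ be Brownian motion started at $0$, with covariance $\mathrm{Id}/P$. We claim that $\Gamma B(1)$ has the law prescribed for $X(0)$.

Normally reflected Brownian motion in $\mathcal C$ is symmetric with respect to Lebesgue measure (see Bass and Hsu 1990). Since $x\cdot G\,d\ell=0$, Itô's formula shows that its modulus is the same Bessel process as without reflection. Its semigroup thus acts on radial functions as the free heat semigroup does. By symmetry, in unit time it carries $N(0,\varepsilon\,\mathrm{Id}/P)$ conditioned on $\mathcal C$ to $N(0,(1+\varepsilon)\mathrm{Id}/P)$ conditioned on $\mathcal C$. Letting $\varepsilon\to0$ and using (A2) proves the claim.

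**The game stays near the cone.** The increments of $Y$ are bounded by a constant $L$, and their conditional mean is $(he+G\phi)/\sqrt P$.

For $y\notin\mathcal C$, put $d=|y-\Pi y|$ and $\nu=(y-\Pi y)/d$. We have $\Pi y-y=G\lambda$, with $\lambda\ge0$ and $G\lambda\perp\Pi y$. Hence

$$d^2=-y\cdot G\lambda\le\frac d\kappa\sum_i(G_i\cdot y)_- .$$

For the decisions $\phi$ taken at $y$, it follows that $\nu\cdot G\phi\le y\cdot G\phi/d\le-\kappa$. Also

$$\operatorname{dist}(y+w,\mathcal C)\le|d\nu+w|\le d+\nu\cdot w+|w|^2/(2d).$$

The conditional drift of $\operatorname{dist}(Y,\mathcal C)$ is therefore at most $-\kappa/(2\sqrt P)+L^2/(2d)$.

A nonnegative adapted sequence started at zero, with bounded increments and uniformly negative drift above a fixed level, has a uniformly bounded exponential moment (Hajek 1982). Thus $\max_{s\le2t_w}\operatorname{dist}(Y(s),\mathcal C)=O(\log t_w)$ in probability.

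**Convergence.** Since $Y\cdot G\phi\le0$,

$$\langle|Y(s+1)|^2\rangle\le\langle|Y(s)|^2\rangle+2h(s)\langle|Y(s)|\rangle+L^2 .$$

Without the order, this gives $\langle|Y(s)|^2\rangle\le L^2s$. With $Q=O(\sqrt{t_w})$, summing gives

$$\max_{s\le t_w+t}\langle|Y(s)|^2\rangle=O(t_w).\tag{A6}$$

Let $Q(s)=\sum_{s'<s}h(s')$ and $\ell(s)=P^{-1/2}\sum_{s'<s}\phi(s')$. Then

$$Y(s)=M_1(s)+M_2(s)+\frac{Q(s)}{\sqrt P}\,e+G\ell(s).$$

Here $M_1$ is the random walk that adds $\xi(s)$ to coordinate $\mu(s)$, and $M_2$ is the martingale part of the remaining orders.

Taking expectations and using (A1) and (A6), we get $\langle|\ell(t_w+t)|_1\rangle=O(\sqrt{t_w})$. Each increment of $M_2$ has conditional second moment at most $C(h+|\phi|_1)$. By Doob's inequality, $\max_{s\le t_w+t}|M_2(s)|=O(t_w^{1/4})$ in probability.

Interpolate linearly and divide by $\sigma\sqrt{t_w}$. The result is an $\varepsilon$-reflection with $\varepsilon\to0$ in probability, and the rescaled $\ell$ is bounded in probability. By Donsker's theorem and $t=o(t_w)$, we can couple its input to be uniformly within $o(1)$, in probability, of

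$$w'(s)=B\big(\min(s/t_w,1)\big)+\frac{Q(s)}V\,e .$$

By uniqueness, reflection commutes with continuous nondecreasing time changes. Hence $\Gamma w'(t_w+t)=X(Q/V)$, with $X(0)=\Gamma B(1)$.

Now (A2) shows that $Y(t_w+t)/(\sigma\sqrt{t_w})$ converges in law to $X(q)$, and (A6) gives convergence of the means. Subtracting the same statement for $h=0$ yields $P\Delta(t)/V\to I(q)$.

Finally, $Y(t_w)/(\sigma\sqrt{t_w})$ converges in law to an interior point of $\mathcal C$, while $M_1$ varies by $o(\sqrt{t_w})$ over the window. Without the order, no score therefore reaches zero during the window, with probability tending to one. ∎

## Appendix B. Geometry of the inactive cone

From now on we assume the hypotheses of Theorem 2, and all constants are absolute. We write "w.h.p." for "with probability tending to one", and put $\varepsilon_P=\sqrt{\log P/P}=o(\delta)$.

We use Gordon's (1988) inequality in the form of Thrampoulidis *et al.* (2014, Theorem II.1(i)). Its application to the perceptron goes back to Stojnic (2013). Let a matrix $M$ and vectors $g,g'$ have independent $N(0,1/P)$ entries. For compact sets $\mathcal Z,\mathcal U$, continuous $\psi$ and real $r$,

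$$\mathbb P\Big(\min_{z\in\mathcal Z}\max_{u\in\mathcal U}\,[u\cdot Mz+\psi(z)]<r\Big)\le2\,\mathbb P\Big(\min_{z\in\mathcal Z}\max_{u\in\mathcal U}\,\big[|z|\,g\cdot u+|u|\,g'\cdot z+\psi(z)\big]\le r\Big).\tag{B1}$$

We call the min–max on the right the auxiliary value.

**Lemma 1.** *There is an absolute $\beta>0$ such that, with $k=\lceil\beta P\rceil$, the following hold w.h.p.*

*(a) $\kappa\ge\delta/3$, and $|e+G\lambda|\ge1/[3(1+|\lambda|)]$ for all $\lambda\ge0$.*

*(b) $\|G\|\le3$, and $|G\lambda|\ge|\lambda|/2$ whenever $\lambda$ has at most $2k$ nonzero entries.*

*Proof.* Add an independent column $G_0$. Apply (B1) to unit vectors $(s,\lambda)$ with $\lambda\ge0$, taking $\mathcal U$ to be the unit ball and $\psi=\sqrt{1-\delta}\,|\lambda|$. The negative part of $(g'_1,\dots,g'_N)$ has norm $\sqrt{1-\delta}+O(\varepsilon_P)$ w.h.p. The auxiliary value is therefore at least $1-O(\varepsilon_P)$.

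Normalizing $G_0$ costs another $O(\varepsilon_P)$, and rotation invariance lets us replace it by $e$. Since $1-\sqrt{1-\delta}\ge\delta/2$, we obtain w.h.p., for all $s$ and all $\lambda\ge0$,

$$|se+G\lambda|\ge\big(\sqrt{1-\delta}+\delta/3\big)\sqrt{s^2+|\lambda|^2}-\sqrt{1-\delta}\,|\lambda| .$$

Taking $s=0$ and $s=1$ gives (a).

The singular values of a fixed set of $m\le P$ columns lie within $\sqrt{m/P}+r$ of $1$, except with probability $2e^{-Pr^2/2}$. The upper bound also holds for $m>P$ (Davidson and Szarek 2001). A union bound over sets of $2k$ columns gives (b). ∎

**A reference point.** Let $b\sim N(0,\mathrm{Id}/P)$ be independent of $G$. It serves only as a tool in the proof.

For a set $S$ of $K<P$ columns, define $f$, supported on $S$, by $b+Gf\perp\operatorname{ran}G_S$. Let $\mathcal E_S$ be the event that

$$f_i>0\quad(i\in S),\qquad G_j\cdot(b+Gf)>0\quad(j\notin S).$$

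On this event, $\Pi b=b+Gf$ and $S=\{i:G_i\cdot\Pi b=0\}$. The events $\mathcal E_S$ are therefore disjoint.

We use Wendel's sign argument. Flipping column $i$ flips the $i$th of the $N$ displayed quantities and leaves the others unchanged. Thus $\mathbb P(\mathcal E_S)=2^{-N}$. Moreover, the law of $(G,b)$ given $\mathcal E_S$ is obtained from an unconditioned pair $(\tilde G,b)$ by making the necessary flips.

It follows that w.h.p. some $\mathcal E_S$ occurs with $|K/P-(1-\delta)|\le\varepsilon_P$. Given this event, the standard Gaussian regression formulas (Muirhead 1982, Chapter 3) give

$$|\Pi b|^2\sim\chi^2_{P-K}/P,\qquad |f|^2\sim\chi^2_K/\chi^2_{P-K+1}.$$

Hence $|\Pi b|^2=(1+o(1))\delta$ and $|f|^2=(1+o(1))(1-\delta)/\delta$ w.h.p. The same holds for the representation $\Pi(-b)=-b+Gf'$. By rotation invariance, w.h.p.

$$|\Pi(\pm e)|^2=(1+o(1))\delta,\qquad |e\cdot y|\le2\sqrt\delta\,|y|\quad(y\in\mathcal C).\tag{B2}$$

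Set

$$v=\frac{\Pi b}{|\Pi b|},\qquad \omega=\frac f{|f|},\qquad y^\perp=y-(y\cdot v)v,\qquad F(y)=\sum_{i\in S}\omega_i|G_i\cdot y| .$$

Note that $F(y)=F(y^\perp)$. Since $G(f+f')=\Pi b+\Pi(-b)$,

$$|f|F(y)\le\sum_i(f_i+f_i')|G_i\cdot y|=\big(\Pi b+\Pi(-b)\big)\cdot y+2(f+f')\cdot(G^{\mathsf T}y)_- .$$

Therefore, w.h.p. and for all $y$,

$$F(y)\le C\big(\delta|y|+|(G^{\mathsf T}y)_-|\big).\tag{B3}$$

The next lemma is used in both bounds of Theorem 2.

**Lemma 2.** *Let $J_\vartheta=\{j\notin S:G_j\cdot v\le\vartheta/\sqrt P\}$. W.h.p., for all $\tau\in[\delta,1]$, all $\vartheta\in[0,1]$ and all unit vectors $z\perp v$, we have $|J_\vartheta|\le(\vartheta+\delta)P$ and*

$$\frac2\tau F(z)+\frac1{\sqrt P}\sum_{j\in J_\vartheta}(G_j\cdot z)_-\ \ge\ \frac12(e\cdot z)^2+\frac\vartheta{24}-3\tau .\tag{B4}$$

*Proof.* Fix $S$ with $|K/P-(1-\delta)|\le\varepsilon_P$. Condition on $\mathcal E_S$, using the representation by $\tilde G$.

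*Step 1: the conditional law.* Given $\tilde G_S$ and $b$, the numbers $\sqrt P\,G_j\cdot v$ for $j\notin S$ are independent half-normal variables. The vectors $G_j^\perp$ are independent of them and of each other, and are Gaussian in $v^\perp$ with covariance $\mathrm{Id}/P$. The bound on $|J_\vartheta|$ follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

For the columns in $S$, write $\tilde G_S=OW^{1/2}$, where $O$ is a uniform orthonormal frame independent of $W=\tilde G_S^{\mathsf T}\tilde G_S$. Before the flips, the regression vector is $-W^{-1/2}O^{\mathsf T}b$. Call its direction $\tilde\omega$, so that $\omega_i=|\tilde\omega_i|$.

The Gaussian vector $O^{\mathsf T}b$ is independent of $(O,v,W)$. Given $v$, we therefore have three facts.

- $O$ is a uniform frame in $v^\perp$.
- $W$ is Wishart with $P$ degrees of freedom. Its density relative to the Wishart law with $P-1$ degrees of freedom is proportional to $(\det W)^{1/2}$.
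- Given also $(O,W)$, the direction $\tilde\omega$ has density $(\det W)^{1/2}(\tilde\omega\cdot W\tilde\omega)^{-K/2}$ relative to the uniform law.

Compare this with a Gaussian map $\mathbb R^S\to v^\perp$ and an independent uniform direction. Relative to that law, $(\tilde G_S,\tilde\omega)$ has density proportional to $\det W\,|\tilde G_S\tilde\omega|^{-K}$.

Let $G'$ be the restriction of $\tilde G_S$ to $\tilde\omega^\perp$. Then

$$\det W=\det(G'^{\mathsf T}G')\,\operatorname{dist}(\tilde G_S\tilde\omega,\operatorname{ran}G')^2 .$$

Integrating out $\tilde G_S\tilde\omega$ gives a constant, by rotation invariance. So $\tilde\omega$ is uniform, and $G'$ has density proportional to $\det(G'^{\mathsf T}G')$ relative to a Gaussian map $\tilde\omega^\perp\to v^\perp$.

Under the Gaussian law, this determinant is proportional to a product of independent $\chi^2_d$ variables, with $P-K+1\le d\le P-1$. The normalized density thus has second moment $\prod_d(1+2/d)\le P^2$. By Cauchy–Schwarz, an event of probability $O(P^{-10})$ for Gaussian $G'$ has true probability $O(P^{-4})$. We may therefore treat $G'$ as Gaussian, provided we obtain such failure probabilities.

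*Step 2: comparison.* Fix $\tau$ and $\vartheta$, and write $J=J_\vartheta$. Consider the box

$$|u_i|\le\omega_i/\tau\quad(i\in S),\qquad -P^{-1/2}\le u_j\le0\quad(j\in J).$$

Let $\mathcal U$ be its orthogonal projection onto $\tilde\omega^\perp\oplus\mathbb R^J$, and put $Mz=(G'^{\mathsf T}z,G_J^{\mathsf T}z)$ for $z\perp v$. We have

$$G'^{\mathsf T}z=\tilde G_S^{\mathsf T}z-(\tilde\omega\cdot\tilde G_S^{\mathsf T}z)\,\tilde\omega,$$

and hence $\sum_i\omega_i|(G'^{\mathsf T}z)_i|\le2F(z)$. The left side of (B4) is therefore at least $\max_{u\in\mathcal U}u\cdot Mz$.

Apply (B1) conditionally on $(v,\tilde\omega,J)$, with $\mathcal Z$ the unit sphere of $v^\perp$ and $\psi(z)=-\frac12(e\cdot z)^2$. We may take $g\in\mathbb R^{S\cup J}$, since only its projection enters.

Let $u^\circ$ be the point of the box nearest to $g$, and let $u$ be its projection. Then $|u|\le|u^\circ|\le|g|$, and

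$$g\cdot u\ge|u^\circ|^2-|g\cdot\tilde\omega|\,|g|,\qquad |u|\,g'\cdot z\ge-\tfrac12|u^\circ|^2-\tfrac12(g'\cdot z)^2 .$$

For unit $z$ we also have $(g'\cdot z)^2+(e\cdot z)^2\le\max(|g'|^2,1)+|g'\cdot e|$. With probability $1-O(P^{-10})$, the auxiliary value is thus at least

$$\tfrac12\big(|u^\circ|^2-1\big)-O(\varepsilon_P).$$

*Step 3: the norm of $u^\circ$.* Write $\tilde\omega=\gamma/|\gamma|$ with $\gamma$ standard Gaussian, and put $\zeta_i=\sqrt P\,g_i$. Except with exponentially small probability, $|\gamma|\le2\sqrt P$. In that case

$$P|u^\circ|^2\ge\sum_{i\in S}\zeta_i^2\,\mathbf 1\{|\gamma_i|\ge2\tau|\zeta_i|\}+\sum_{j\in J}\min\{(\zeta_j)_-^2,1\}.$$

Each term of the first sum has mean at least $1-8\tau/\pi\ge1-3\tau$. Each $j\notin S$ belongs to $J$ independently with probability at least $2\vartheta/3$, and then contributes at least $1/4$ on average. Both $K/P$ and $(N-K)/P$ equal $1-\delta+O(\varepsilon_P)$.

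Bernstein's inequality, together with $\delta\le\min(\tau,1/2)$, gives

$$|u^\circ|^2\ge1-4\tau+\vartheta/12-O(\varepsilon_P)$$

with probability $1-O(P^{-10})$. The auxiliary value is then at least $\vartheta/24-2\tau-O(\varepsilon_P)$.

Transfer this bound to the true law by Step 1, and take a union bound over $\tau,\vartheta\in P^{-1}\mathbb Z$. For other values, round $\tau$ up and $\vartheta$ down. All errors are $o(\delta)$, hence at most $\tau$. This proves (B4). ∎

We draw two consequences. First, apply (B4) with $\vartheta=0$ to the direction of $z^\perp$, and use $|e\cdot v|\le2\sqrt\delta$. This gives

$$(e\cdot z)^2\le C\Big(\frac{F(z)|z|}\tau+\tau|z|^2\Big)\qquad(z\in\mathbb R^P,\ \delta\le\tau\le1).\tag{B5}$$

Second, if $\delta$ is below a small absolute constant and $\delta\le\eta\le1$, then

$$|y|\le1\ \text{ and }\ G^{\mathsf T}y\ge-\eta/\sqrt P\quad\Longrightarrow\quad|y^\perp|\le C\eta^{1/3}.\tag{B6}$$

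Indeed, (B3) gives $F(y^\perp)\le C\eta$, and $(G_j\cdot y^\perp)_-\le(\eta+\vartheta)/\sqrt P$ for $j\in J_\vartheta$. Take $\vartheta=\eta^{1/3}$ and $\tau=\vartheta/144\ge\delta$ in (B4). Then

$$\frac\vartheta{48}|y^\perp|\le\frac{C\eta}\vartheta+(\vartheta+\delta)(\vartheta+\eta)\le C\vartheta^2,$$

which is (B6).

In the remaining appendices we fix $(G,b)$ for which the conclusions of this appendix hold.

## Appendix C. Upper bound on the impact

Since $\mathcal C$ is a cone, $P|X(0)|^2$ has law $\chi^2_P$. In particular $\langle|X(0)|\rangle\le1$. Equations (A3), (A4) and (B2) give

$$I(q)\le q,\qquad I(q)\le C(\delta q+\sqrt\delta).$$

It remains to treat $\delta\le q\le\delta^{1/6}$.

Let $z=X(q)-X(0)$ and $m=1+|X(0)|$. Both endpoints lie in $\mathcal C$, and $|z|\le q\le1$. Hence (B3) gives $F(z)\le Cm\delta$. Inserting $|z|^2\le qD$ into (B5),

$$D^2\le C\Big(\frac{m\delta\sqrt{qD}}\tau+\tau qD\Big),$$

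and so

$$D\le C\max\big\{(m\delta/\tau)^{2/3}q^{1/3},\ \tau q\big\}.$$

Choose $\tau=(\delta/q)^{2/5}\in[\delta,1]$. Then $D\le Cm\,\delta^{2/5}q^{3/5}$. Averaging over $X(0)$ proves the upper bound in Theorem 2. ∎

## Appendix D. Lower bound on the impact

By (A3) and (B2), $I(q)\ge\delta q/2$. This proves the lower bound when $\delta$ exceeds any fixed absolute constant, so we may assume that $\delta$ is small. We will construct a displacement $z$ to insert into (A5). First we show that the noise leaves few speculators extremely close to threshold.

**Lemma 3.** *There is an absolute $c_0\in(0,1)$ such that, with probability $1-o(1)$ over $X(0)$, we have $1/2\le|X(0)|\le2$ and the set*

$$\Lambda=\{i:G_i\cdot X(0)<c_0\delta/\sqrt P\}$$

*has fewer than $k$ elements.*

*Proof.* Put $s=\delta/(5\sqrt P)$. By the minimax theorem and Lemma 1(a),

$$\max_{|y|\le1}\min_iG_i\cdot y=\min_{\lambda\ge0,\,|\lambda|_1=1}|G\lambda|\ge\frac\kappa{\sqrt N}\ge s .$$

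Let $y^\circ$ be a maximizer. Let $\mathcal D$ be the intersection of $\mathcal C$ with the unit ball. Let $\mathcal A\subset\mathcal D$ consist of the points with $G_i\cdot y\le\varepsilon s$ for at least $k$ indices. We bound the volume of $\mathcal A$ by translating it at random.

Let $\zeta$ be a standard Gaussian vector, conditioned on $|\zeta_\mu|\le1$ for all $\mu$ and $|G_i\cdot\zeta|\le1$ for all $i$. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák 1967). Since $|G_i|\le3$, the conditioning event has probability at least $4^{-3P}$. The vector $w=y^\circ+s\zeta$ lies in $\mathcal C$ and has norm at most $2$. Thus $\mathcal A+w\subset3\mathcal D$.

Fix $y$. If $y-w\in\mathcal A$, then for some set $T$ of $k$ indices the vector $G_T^{\mathsf T}\zeta$ lies in a specified cube of side $\varepsilon$. By Lemma 1(b), its density before conditioning is at most $(2/\sqrt{2\pi})^k\le1$. Therefore

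$$\operatorname{vol}\mathcal A=\int_{3\mathcal D}\mathbb P(y-w\in\mathcal A)\,dy\le3^P\,2^N\,4^{3P}\varepsilon^k\operatorname{vol}\mathcal D\le2^{-P}\operatorname{vol}\mathcal D$$

for a sufficiently small absolute $\varepsilon$.

The direction of $X(0)$ has the same law as that of a uniform point of $\mathcal D$, and $|X(0)|\to1$ in probability. The lemma follows with $c_0=\varepsilon/10$. ∎

**Lemma 4.** *For every set $\Lambda$ of at most $k$ indices and every $r\ge\delta$, there is a vector $y$ with*

$$|y|\le r,\qquad G_i\cdot y\ge-\frac{c_0\delta}{2\sqrt P}\,\mathbf 1\{i\notin\Lambda\}\quad\text{for all }i,\qquad e\cdot y\ge c_1\sqrt{\delta r},$$

*where $c_1>0$ is absolute.*

*Proof.* By duality, the maximum of $e\cdot y$ under the first two conditions is

$$\inf_{\lambda\ge0}\Big[r|e+G\lambda|+\frac{c_0\delta}{2\sqrt P}\,\Sigma\Big],\qquad\Sigma=\sum_{i\notin\Lambda}\lambda_i .$$

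Suppose first that $\Sigma\ge\sqrt k\,|\lambda|/14$. By Lemma 1(a) and $r\ge\delta$, the bracket is at least

$$\frac r{3(1+|\lambda|)}+c\delta|\lambda|\ge c_1\sqrt{\delta r}.$$

Otherwise, obtain $\lambda'$ from $\lambda$ by setting to zero the entries in $\Lambda$ and the $k$ largest remaining entries. Then $|\lambda'|^2\le\Sigma^2/k\le|\lambda|^2/14^2$. Lemma 1(b) gives

$$|G\lambda|\ge\tfrac12|\lambda-\lambda'|-3|\lambda'|\ge|\lambda|/4 .$$

If $|\lambda|\ge8$, this implies $|e+G\lambda|\ge1$. If $|\lambda|<8$, Lemma 1(a) gives $|e+G\lambda|\ge1/27$. In both cases the bracket is at least $r/27\ge\sqrt{\delta r}/27$. ∎

**Completion of the proof.** Let $x=X(0)$ satisfy the conclusions of Lemma 3. By (B6), $|x^\perp|\le C\delta^{1/3}$. For small $\delta$ this implies $|x\cdot v|\ge1/4$.

Let $r_0=\min\{1/8,(c_1/32)^2\}$, and assume $\delta\le r_0$. For $r\in[\delta,r_0]$, take $y$ from Lemma 4 with the set $\Lambda$ of Lemma 3. Applying (B6) to $y/r$, with $\eta=\delta/r$, gives $|y^\perp|\le C\delta^{1/3}r^{2/3}$.

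We cancel the component of $y$ along $v$ by subtracting a multiple of $x$:

$$z=y-\alpha x,\qquad \alpha=\frac{y\cdot v}{x\cdot v},\qquad|\alpha|\le4r\le\tfrac12 .$$

Then $x+z=(1-\alpha)x+y$ lies in $\mathcal C$, by the definition of $\Lambda$ and the constraints on $y$. Since $z=y^\perp-\alpha x^\perp$, and since $|e\cdot x|\le4\sqrt\delta$ by (B2),

$$|z|\le C\delta^{1/3}r^{2/3},\qquad e\cdot z\ge c_1\sqrt{\delta r}-16r\sqrt\delta\ge\tfrac12c_1\sqrt{\delta r}.$$

By convexity, (A5) applies to $\theta z$ for every $\theta\in[0,1]$. Optimizing over $\theta$,

$$D(q)\ge\frac12\min\Big\{e\cdot z,\ \frac{q\,(e\cdot z)^2}{|z|^2}\Big\}\ge c\min\big\{\sqrt{\delta r},\ q(\delta/r)^{1/3}\big\}.$$

The last two terms are equal at $r=q^{6/5}\delta^{-1/5}$, where their value is $\delta^{2/5}q^{3/5}$. Choose the point of $[\delta,r_0]$ nearest to this value of $r$. If it is the lower endpoint, the minimum equals $q$. If it is the upper endpoint, the minimum equals $\sqrt{\delta r_0}$. In all cases,

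$$D(q)\ge c\min\{q,\ \delta^{2/5}q^{3/5},\ \delta^{1/2}\}.$$

This holds with probability $1-o(1)$ over $X(0)$, and $D\ge0$ always. Averaging, and combining with $I(q)\ge\delta q/2$, completes the proof of Theorem 2. ∎
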